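# INCREASING THE CAPACITY OF A NETWORK: THE NUMBER OF SOLUTIONS NEEDED TO SPAN ALL BUDGETS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Fulkerson showed that, when link capacity can be bought at linear cost, the optimal enlargements of a network for all budgets can be interpolated from a finite list of solutions. The length of his list depends on the costs. We bound the length $K$ of the shortest list independently of all numerical data.

Every network with $n+1$ nodes, including one source and one sink, has $K<36\cdot 8^{n/2}$. If at most $e$ pairs of intermediate nodes are joined by existing capacity, then $K<8\cdot 2^{n/2}(3/2)^{e/2}$. The second bound is best possible, up to an absolute constant, for $0\le e\le n-2$. In particular, the worst case has order $3^{n/2}$ when the existing links form a forest, and order $2^{n/2}$ when they all meet the source or the sink.

---

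**1. Introduction.** A planner who can buy extra capacity on the links of a network, at a fixed price per unit on each link, wants the best purchase for every possible budget. How many plans must be kept on file?

Fulkerson [1, Theorems 1 and 2] proved that, for integral data, $T$ plans suffice, where $T$ is the cost of the cheapest chain from source to sink. Every other budget is handled by mixing two consecutive plans or by extending the last. The number $T$ can be arbitrarily large on a fixed network. Our concern is the least number $K$ of plans that will serve.

Much has since been learned about computing the plans. A single budget can be handled in polynomial time [4], and a minimal cost flow with polynomially bounded integral data can be found in almost linear time [5]. These results do not shorten the list. For its length, the examples of Zadeh [6] and of Disser and Skutella [7] give minimal cost flow curves on $n$ nodes with on the order of $2^{n/2}$ pieces; see also [8, 9] and the survey [10]. In the other direction, counting augmenting paths gives $K\le 2^{O(n\log n)}$. We know of no published upper bound of the form $C^n$ for the budget problem, and of no published lower bound with a base above $\sqrt2$.

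We improve both sides. Let the network have $n+1$ nodes, and let $e$ be the number of pairs of intermediate nodes joined by positive existing capacity. For arbitrary real capacities and positive linear costs, we prove that

$$K<36\cdot 8^{n/2}\qquad\text{and}\qquad K<8\cdot 2^{n/2}(3/2)^{e/2}.$$

For $n\ge3$ and $0\le e\le n-2$, we construct networks with at most $e$ such pairs and $K\ge\frac16\,2^{n/2}(3/2)^{e/2}$.

The worst case is thus determined, to within a constant factor, throughout this range of $e$. The case $e=0$ shows that no transportation problem has a cost curve whose number of pieces exceeds the order of Zadeh's example. For unrestricted networks the worst case is $2^{\Theta(n)}$, with a base between $\sqrt3$ and $\sqrt8$. We do not determine that base.

Section 2 states the problem, and Section 3 collects what we need about its dual. Section 4 describes two ways of subdividing the breakpoints. The bad networks are presented in Section 5, with a numerical instance. The theorems are stated and proved in Section 6.

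**2. The Budget Problem.** The nodes are $P_0,\dots,P_n$, with source $P_0$ and sink $P_n$; the other nodes are *intermediate*. Each ordered pair of distinct nodes carries at most one link $P_iP_j$. A link has a real existing capacity $c_{ij}\ge0$ and a real cost $a_{ij}>0$ per unit of added capacity. We assume that some directed chain leads from $P_0$ to $P_n$, and we let $T$ be the least total cost of such a chain.

An *inner pair* is an unordered pair of intermediate nodes joined, in at least one direction, by a link of positive existing capacity. The number of inner pairs is $e$. Links with $c_{ij}=0$ do not contribute to $e$, so there may be any number of them.

For a budget $b\ge0$, the problem is to maximize the value $v$ of a flow $x\ge0$ from $P_0$ to $P_n$, subject to

$$x_{ij}-y_{ij}\le c_{ij},\qquad y_{ij}\ge0,\qquad \sum a_{ij}y_{ij}=b. \tag{1}$$

Call the maximum $V(b)$. A list of optimal solutions $(x^k,y^k,v^k)$, for increasing budgets beginning with $0$, is *spanning* if it has the two properties obtained in [1]:

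(a) For a budget between two consecutive listed budgets, the corresponding convex combination of the two solutions is optimal.

(b) For a budget exceeding the last listed one by $\Delta$, an optimal solution is obtained from the last solution by adding $\Delta/T$ units of flow and of capacity along a cheapest chain.

Let $\beta(v)$ be the least expenditure that permits a flow of value $v\ge 0$. This function is convex and piecewise linear. It vanishes exactly on $[0,v^1]$, where $v^1$ is the present capacity of the network. Its final slope is $T$, since $Tv-\sum a_{ij}c_{ij}\le\beta(v)\le Tv$.

Let $K$ be the number of linear pieces of $\beta$ with positive slope. Denote their left ends and their slopes by

$$v^1<\dots<v^K,\qquad 0<\tau_1<\dots<\tau_K=T .$$

We call the numbers $\tau_k$ the *corners*. Theorem 1 identifies $K$ as the least length of a spanning list.

**3. The Related Problems.** Following [1], put

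$$g(t)=\max_{v\ge0}\,\bigl(tv-\beta(v)\bigr),\qquad 0\le t\le T.$$

With $\tau_0=0$, the function $g$ has slope $v^k$ on $[\tau_{k-1},\tau_k]$. It therefore has exactly $K$ linear pieces.

For a vector $\pi$ of node numbers, define

$$\Psi(\pi)=\sum c_{ij}\max(0,\pi_j-\pi_i)$$

if $\pi_j-\pi_i\le a_{ij}$ on every link, and $\Psi(\pi)=\infty$ otherwise. Linear programming duality [1, (6) and (7)] gives

$$g(t)=\min\{\Psi(\pi):\ \pi_n-\pi_0=t\}. \tag{2}$$

The dual program has the constraint $\pi_n-\pi_0\ge t$. Equality may be imposed because truncating all node numbers to $[\pi_0,\pi_0+t]$ does not increase $\Psi$. Note also that $\Psi(\pi)=\infty$ whenever $\pi_n-\pi_0>T$.

For integral data, the following monotonicity is built into Fulkerson's algorithm. For real data we use the standard lattice argument [11].

**Lemma 1.** *Optimal vectors $\pi(\tau)$ for (2) can be chosen at the corners so that $\pi_0(\tau)=0$ and, for every $i$, both $\pi_i(\tau)$ and $\tau-\pi_i(\tau)$ are nonnegative and nondecreasing in $\tau$.*

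Each link contributes to $\Psi$ a convex function of a difference of node numbers. Hence, with $\vee$ and $\wedge$ denoting coordinatewise maximum and minimum,

$$\Psi(\pi\vee\rho)+\Psi(\pi\wedge\rho)\le\Psi(\pi)+\Psi(\rho). \tag{3}$$

Let $\pi$ and $\rho$ be optimal for $t$ and $t+\delta$, where $\delta>0$ and $\pi_0=\rho_0=0$. Since $\Psi(\pi\wedge\rho)\ge g(t)$, inequality (3) shows that $\pi\vee\rho$ is optimal for $t+\delta$. So we may assume $\rho\ge\pi$.

Now let $\pi'$ be $\pi$ with $\delta$ added to every coordinate. Then $\Psi(\pi')=g(t)\le\Psi(\pi'\vee\rho)$. By (3), the vector $\pi'\wedge\rho$ is optimal for $t+\delta$, and it lies between $\pi$ and $\pi'$. Starting from $\pi=0$ at $t=0$ and passing through the corners in order proves the lemma. ∎

Fix such vectors. A link $P_iP_j$ is *tight* at $\tau$ if either $\pi_j(\tau)-\pi_i(\tau)=a_{ij}$, or $c_{ij}>0$ and $\pi_j(\tau)=\pi_i(\tau)$.

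**Lemma 2.** *If a set $G$ of nodes contains $P_0$ but not $P_n$, then at every corner some tight link has exactly one end in $G$.*

Suppose this fails at $\tau$, and add $\varepsilon$ to all node numbers outside $G$. For small $\varepsilon$ of either sign, $\Psi$ stays finite and changes by $\lambda\varepsilon$ for some constant $\lambda$. This is impossible if $\tau=T$. If $\tau<T$, it gives $g(\tau+\varepsilon)\le g(\tau)+\lambda\varepsilon$ for both signs of $\varepsilon$, whereas the slope of $g$ increases strictly at $\tau$. ∎

A *run* is a nonempty set of consecutive corners. The run *spanned* by a nonempty set of corners is the smallest run containing it.

A node $P_i$ is *still* on a set $X$ of corners if $\pi_i$ is constant on $X$, and *moving* on $X$ if $\tau-\pi_i$ is constant there. By Lemma 1, either property extends to the run spanned by $X$. No node can be both still and moving on a set with two or more corners.

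**Lemma 3.** *Suppose the corners are covered by $p$ runs, and also by $q$ runs. If no run of the first cover shares two corners with a run of the second, then $K\le p+q-1$.*

If two consecutive corners lie together in no run of a cover, the earlier one ends a run of that cover. This happens at most $p-1$ times for the first cover and at most $q-1$ times for the second. By hypothesis, each of the $K-1$ consecutive pairs is of this kind for at least one cover. ∎

The plan is to cover the corners by runs on which about half the nodes are still, and again by runs on which about half are moving. Lemma 3 then adds the sizes of the two covers. Meeting in the middle in this way is familiar from Gusfield's bound for parametric shortest paths [12].

**4. The Subdivisions.** A *source stage* is a pair $(G,X)$, where $X$ is a nonempty set of corners and $G$ is a set of nodes that contains $P_0$ and is still on $X$. The initial stage has $G=\{P_0\}$ and contains all corners.

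We shall split a stage with $|X|\ge2$ into *children*, whose sets of corners partition $X$ and whose sets of nodes properly contain $G$. Empty parts are always discarded. Since $\pi_n(\tau)=\tau$, such a stage has $P_n\notin G$.

Reverse all links, exchange source and sink, and replace $\pi_i(\tau)$ by $\tau-\pi_i(\tau)$. This preserves $\Psi$, the corners and the inner pairs, and it exchanges "still" with "moving." Every construction below therefore has a mirror image acting on *sink stages* $(H,Y)$, in which $H$ contains $P_n$ and is moving on $Y$.

*Step A.* (The two ends.) Let $A$ be the longest initial segment of $X$ on which some node outside $G$ is still. Let $Z$ be the longest final segment with this property.

Suppose $P_i\in G$ and $P_h\notin G$. The difference $\pi_h-\pi_i$ is nondecreasing on $X$. Say that the pair *crosses* on $X$ if this difference takes both a negative and a positive value there.

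**Lemma 4.** *At each corner $\tau$ of $X$ outside $A\cup Z$, some inner pair $P_i\in G$, $P_h\notin G$ that crosses on $X$ has $\pi_i(\tau)=\pi_h(\tau)$.*

Take the tight link given by Lemma 2, with ends $P_i\in G$ and $P_h\notin G$. If $\pi_h-\pi_i$ attained its least or greatest value on $X$ at $\tau$, then $P_h$ would be still on an initial or final segment containing $\tau$. That would put $\tau$ in $A\cup Z$.

In particular, the difference is not at a limit $a_{ih}$ or $-a_{hi}$. So the link has positive capacity, the difference vanishes at $\tau$, and the pair crosses. Since $0\le\pi_j(\tau')\le\tau'$ for all nodes and all corners $\tau'$, neither $P_0$ nor $P_n$ can belong to a crossing pair. ∎

Step A is followed by Step B in the proof of Theorem 2, and by Step C in the proof of Theorem 3.

*Step B.* (Charging inner pairs.) Here $X$ is a run. Make $A$ and $Z\setminus A$ into children, in each case adjoining to $G$ one outside node that is still there.

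While some corner of $X$ remains unassigned, take the first such corner and a pair $P_i,P_h$ supplied for it by Lemma 4. Form a child from all unassigned corners of $X$ at which $\pi_h=\pi_i$, and adjoin $P_h$ to $G$. These corners form a run on which $P_h$ is still. *Charge* the pair $1$ if this run has at least two corners, and $\frac12$ otherwise. No pair is charged twice in one split.

*Step C.* (Separating classes.) Here $X$ need not be a run. Each stage carries a partition of the nodes outside $G$ into *classes*, which may be empty. We maintain the following condition.

(S) If two nodes do not belong to a common class, the difference of their numbers either never vanishes on $X$ or does not take both signs on $X$.

Nodes of $G$ belong to no class. Initially the intermediate nodes form one class and $P_n$ forms another, so (S) holds by Lemma 1.

By (S) and Lemma 4, we have $X=A\cup Z$. Treat each of the parts $A$ and $Z\setminus A$ as follows. Choose $P_h\notin G$ that is still on the part. Let $Q$ be its class, and let $r=|Q|$. Divide the part into the following sets.

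* $X_*$ consists of the corners at which no other node of $Q$ has the same number as $P_h$. For this child, transfer $P_h$ from $Q$ to $G$.
* $X_i$, for $0\le i\le r-2$, consists of the corners at which some other node of $Q$ has the same number as $P_h$, and exactly $i$ nodes of $Q$ have smaller numbers.

The set of nodes of $Q$ with numbers smaller than $\pi_h$ can only shrink as $\tau$ increases. It is therefore one and the same set $Q'$ throughout $X_i$.

Choose another node $P_f\in Q$ with $\pi_f=\pi_h$ at the last corner of $X_i$. At earlier corners of $X_i$ we have $\pi_f\le\pi_h$ and $P_f\notin Q'$, so equality holds there too. Thus $P_f$ is still on $X_i$. For this child, transfer both $P_h$ and $P_f$ to $G$. Replace $Q$ by the two classes $Q'$ and $Q''=Q\setminus(Q'\cup\{P_h,P_f\})$, of sizes $i$ and $r-2-i$.

Condition (S) passes to subsets of $X$, so only pairs within $Q$ need to be checked. On $X_*$, the differences from $\pi_h$ never vanish. On $X_i$, the numbers on $Q'$ are less than $\pi_h=\pi_f$, and those on $Q''$ are at least as large. Hence every child satisfies (S).

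**5. An Example.** Given integers $p,q\ge0$, let $\ell=p+q+1$. Choose factors $m_1,\dots,m_\ell$ with $m_1=3$, and with $p$ twos and $q$ threes among the rest. Put

$$R_\ell=2,\qquad R_{j-1}=m_jR_j,\qquad M_j=3^{\ell-j}.$$

The nodes are $U_0,\dots,U_\ell$ and $W_0,\dots,W_\ell$, with source $U_0$ and sink $W_0$. For $j=1,\dots,\ell$, layer $j$ consists of the following links.

| Factor | Links | Capacity | Cost |
|---|---|---|---|
| $m_j=3$ | $U_{j-1}U_j$ and $W_{j-1}W_j$, in both directions | $M_j$ | $R_0$ |
| $m_j=3$ | $U_{j-1}W_j$ and $W_{j-1}U_j$, in both directions | $0$ | $R_j$ |
| $m_j=2$ | $U_0U_j$ and $W_jW_0$ | $M_j$ | $R_0$ |
| $m_j=2$ | $U_{j-1}W_j,\ W_{j-1}W_j,\ U_jU_{j-1},\ U_jW_{j-1}$ | $0$ | $R_j/2$ |

All data are integers. There are $2(p+q)+4$ nodes and $2q$ inner pairs, and the inner pairs form a forest. When $p=0$, the existing links form just two disjoint paths.

Nesting pairs of terminals is the device of [6, 7], and the layers with $m_j=2$ adapt the counting gadget of [7]. A layer with $m_j=3$ uses its existing capacity in both directions to obtain a third sweep of the inner network from the same two nodes.

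For $p=0$ and $q=1$ we have $R_0=18$, $R_1=6$, $R_2=2$, $M_1=3$ and $M_2=1$. Successive cheapest augmentations give:

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| flow value $v^k$ | 0 | 2 | 4 | 6 | 8 |
| budget $\beta(v^k)$ | 0 | 4 | 16 | 36 | 64 |
| corner $\tau_k$ | 2 | 6 | 10 | 14 | 24 |

The inner links $U_1W_2$ and $U_2W_1$ are bought for the second solution and abandoned by the fourth. The fifth solution buys their reverses.

**6. Theorems and Proofs.** Throughout, networks are as in Section 2. The first theorem puts Fulkerson's result in the form we need, and its proof is standard.

**Theorem 1.** *The shortest spanning list has length $K$. It can be found by $O(K)$ maximal flow and shortest path computations, and its flows can be taken integral if the capacities are integral.*

The function $V$ is the inverse of $\beta$ on $[v^1,\infty)$. Take a cheapest solution for each value $v^k$. The solutions described in (a) and (b) satisfy (1), and their values are the linear interpolation of $V$ between the budgets $\beta(v^k)$ and its linear continuation after the last. They are therefore optimal. Conversely, a spanning list makes $V$ linear between its listed budgets and after the last, so it must include every budget $\beta(v^k)$.

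For the computation, replace each link by a free arc of capacity $c_{ij}$ and an uncapacitated arc of cost $a_{ij}$. Then $\beta$ is the minimal cost flow function. The primal-dual method [2, Ch. III; 3, §9.8] traverses one whole linear piece of this function with each shortest path and maximal flow computation, and it preserves integrality. We stop it when the path cost reaches $T$. ∎

The next two proofs count the leaves of a tree by assigning weights, as in Kraft's inequality for prefix codes.

**Theorem 2.** *A network with $n+1$ nodes and at most $e$ inner pairs has*

$$K<8\cdot2^{n/2}(3/2)^{e/2}.$$

Put $\Lambda=2^{(n+1)/2}(3/2)^{e/2}$. We split source stages by Steps A and B. If the split of a stage makes $r$ full charges and $r'$ half charges, give that stage the *divisor*

$$D=2\,(3/2)^{\,r+r'/2}.$$

The initial stage has weight $1$, and each child has its parent's weight divided by its parent's divisor. A stage is split if it has at least two corners and its children would have weight at least $1/\Lambda$. Otherwise it is *terminal*. A terminal stage with at least two corners is still assigned the charges and divisor of the split it would have undergone.

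We first count the terminal stages. Define the *mass* of a stage to be its weight if it has at least two corners, and $\frac25$ of its weight otherwise. Since $(6/5)^2<3/2$,

$$2+r+\tfrac25r'\le2\,(3/2)^r(6/5)^{r'}\le D.$$

Thus the total mass of the children never exceeds the mass of the parent. Every terminal stage has mass at least $2/(5\Lambda)$, so there are at most $\frac52\Lambda$ of them. Their runs cover the corners. The mirror construction gives a second cover, by at most $\frac52\Lambda$ terminal sink stages.

Suppose a terminal source stage $(G,X)$ and a terminal sink stage $(H,Y)$ share two corners. Then $G\cap H=\emptyset$. Consider the two lines of descent from the initial stages to these stages, both ends included. We claim that *each inner pair receives a total charge of at most $1$ on the two lines together.*

First, no pair is charged twice on one line. Suppose $P_i,P_h$ is charged when some stage is split. Within the child formed for this pair, both nodes belong to the still set, so the pair cannot be charged again. Any other child lies wholly before or wholly after a zero of the nondecreasing difference $\pi_h-\pi_i$. The pair does not cross on that child or on its descendants. The same reasoning applies on the sink line.

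Next, suppose a pair is charged both at a stage $(G',X')$ on the source line and at a stage $(H',Y')$ on the sink line. The sets $G'$ and $H'$ are disjoint, so we may write the pair as $P_i\in G'$, $P_h\in H'$.

The difference $\pi_h-\pi_i$ is nondecreasing on $X'$, where $P_i$ is still, and on $Y'$, where $P_h$ is moving. The two runs overlap, so it is nondecreasing on $X'\cup Y'$. It takes both signs on each run. Hence all its zeros in $X'\cup Y'$ lie in $X'\cap Y'$. There it equals $\tau$ minus a constant, so it has at most one zero. Both charges are therefore half charges, which proves the claim.

The two lines contain $|G|$ and $|H|$ stages respectively, and $|G|+|H|\le n+1$. By the claim, the product of all their divisors is at most

$$2^{n+1}(3/2)^e=\Lambda^2 .$$

But neither terminal stage was split, although each has at least two corners. So the product of the divisors on each line exceeds $\Lambda$, a contradiction.

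Lemma 3 now gives $K<5\Lambda<8\cdot2^{n/2}(3/2)^{e/2}$. ∎

**Theorem 3.** *Every network with $n+1$ nodes has $K<36\cdot8^{n/2}$.*

Define $\varphi(0)=1$ and, for $r\ge1$,

$$\varphi(r)=\max\Bigl\{1,\ \tfrac12\varphi(r-1)+\tfrac18\sum_{i=0}^{r-2}\varphi(i)\,\varphi(r-2-i)\Bigr\}. \tag{4}$$

For $r=1,2,3,4$, the second entry falls short of $1$ by $\frac12,\frac38,\frac14,\frac18$ respectively. For $r\ge5$ it is at least $1$.

Let $z=2^{-1/2}$ and $S_m=\sum_{r=0}^m\varphi(r)z^r$. Then (4) gives

$$S_m\le\Bigl(1+\frac z2+\frac{3z^2}8+\frac{z^3}4+\frac{z^4}8\Bigr)+\frac z2\,S_{m-1}+\frac{z^2}8\,S_{m-1}^2 .$$

If $S_{m-1}\le5$, the right side is less than $1.661+1.768+1.563<5$. As $S_0=1$, all $S_m$ are at most $5$, and so

$$1\le\varphi(r)\le5\cdot2^{r/2}. \tag{5}$$

Fix an integer $s\ge1$. Split source stages by Steps A and C until $|G|\ge s$ or $|X|=1$. Give each stage the weight

$$4^{-|G|}\prod_Q\varphi(|Q|),$$

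where the product is over its classes. In Step C, the children arising from one of the two parts have total weight, relative to their parent, at most

$$\frac1{\varphi(r)}\Bigl(\frac14\varphi(r-1)+\frac1{16}\sum_{i=0}^{r-2}\varphi(i)\,\varphi(r-2-i)\Bigr)\le\frac12 .$$

Hence splitting never increases the total weight.

The initial weight is $\varphi(n-1)/4$. A terminal stage has $|G|\le s+1$, and so has weight at least $4^{-s-1}$. There are therefore at most $4^s\varphi(n-1)$ terminal stages. The runs they span cover the corners, and each such run either is a single corner or has at least $s$ still nodes.

Do this with $s=\lceil n/2\rceil+1$, and do the mirror construction with $s'=\lfloor n/2\rfloor+1$. Since $s+s'>n+1$, two runs from the two covers that shared two corners would have a node that is both still and moving on those corners. This is impossible. By Lemma 3 and (5),

$$K\le(4^s+4^{s'})\,\varphi(n-1)\le10\cdot2^n\cdot5\cdot2^{(n-1)/2}<36\cdot8^{n/2}.\qquad∎$$

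**Theorem 4.** *For $n\ge3$ and $0\le e\le n-2$, there is a network with $n+1$ nodes and integral data, whose inner pairs form a forest with at most $e$ edges, for which*

$$K\ge\tfrac16\,2^{n/2}(3/2)^{e/2}.$$

We first show that the network of Section 5 has $K\ge2^p3^q$. In (2), normalize the node numbers by $\pi(U_0)=-t/2$ and $\pi(W_0)=t/2$.

The network is unchanged if every link is reversed and each $U_j$ is exchanged with $W_j$. So $\Psi$ is unchanged if each pair $(\pi(U_j),\pi(W_j))$ is replaced by $(-\pi(W_j),-\pi(U_j))$. As $\Psi$ is convex, averaging allows us to restrict attention to vectors with

$$\pi(U_j)=-d_j/2,\qquad \pi(W_j)=d_j/2,\qquad d_0=t.$$

For such vectors, layer $j$ contributes the following term to $\Psi$, and its links of capacity zero impose the following constraint:

$$\begin{aligned}
m_j=3:&\qquad M_j\,|d_j-d_{j-1}|, &&|d_j+d_{j-1}|\le2R_j;\\
m_j=2:&\qquad M_j\max(0,\,t-d_j), &&d_j\le R_j-|d_{j-1}|.
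\end{aligned}$$

Relax the minimization by ignoring the constraints of the links with positive capacity, and by replacing $\max(0,t-d_j)$ with $t-d_j$. The relaxed minimum is $\lambda t+f_0(t)$, where $\lambda$ is a constant, $f_\ell=0$, and

$$f_{j-1}(d)=\begin{cases}\min\{M_j|d'-d|+f_j(d'):\ |d'+d|\le2R_j\}&\text{if } m_j=3,\\[2pt]
\min\{-M_jd'+f_j(d'):\ d'\le R_j-|d|\}&\text{if } m_j=2.\end{cases}$$

We show by descending induction that $f_j$ is continuous and piecewise linear, with slopes less than $M_j$ in absolute value. This holds for $f_\ell$. Assuming it for $f_j$, the minimizing $d'$ is the feasible point nearest to $d$ when $m_j=3$, and the largest feasible point when $m_j=2$. Call it $F_j(d)$. For $m_j=2$ we have $F_j(d)=R_j-|d|$, and for $m_j=3$,

$$F_j(d)=\begin{cases}-2R_j-d,& d\le-R_j,\\ d,&|d|\le R_j,\\ 2R_j-d,&d\ge R_j.\end{cases}$$

The slopes of $f_{j-1}$ are then less than $2M_j+M_j=M_{j-1}$ in absolute value, which completes the induction.

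On $[-R_{j-1},R_{j-1}]$, the map $F_j$ has $m_j$ linear branches, each mapping onto $[-R_j,R_j]$. On each branch, $f_{j-1}$ equals $f_j\circ F_j$ plus an affine function.

The slope of $f_{j-1}$ also changes where two branches meet. If $m_j=3$, the slopes on the three branches are respectively less than $-M_j$, between $-M_j$ and $M_j$, and greater than $M_j$. If $m_j=2$, they are negative on the left branch and positive on the right.

Thus $f_{j-1}$ has $m_j$ times as many pieces on $[-R_{j-1},R_{j-1}]$ as $f_j$ has on $[-R_j,R_j]$. It follows that $f_0$ has $m_2\cdots m_\ell=2^p3^q$ pieces on the branch $[R_1,R_0]$.

For $R_1\le t\le R_0$, the relaxed minimizer $d_j=F_j(d_{j-1})$ satisfies $|d_j|\le R_j\le t$ for all $j\ge1$. Hence $t-d_j\ge0$, and any two node numbers differ by at most $t\le R_0$. So the ignored constraints hold, and the relaxation is exact. Therefore $T\ge R_0$, and $g(t)=\lambda t+f_0(t)$ on $[R_1,R_0]$. Since $g$ has $K$ pieces in all, $K\ge2^p3^q$.

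Now, given $n$ and $e$, put

$$L=\lfloor(n-3)/2\rfloor,\qquad q=\min(L,\lfloor e/2\rfloor),\qquad p=L-q,$$

and add an isolated node if $n$ is even. The network has $n+1$ nodes and $2q\le e$ inner pairs. Also $L\ge(n-4)/2$, and $q\ge(e-2)/2$ because $e\le n-2$. Consequently

$$K\ge2^L(3/2)^q\ge\tfrac16\,2^{n/2}(3/2)^{e/2}.\qquad∎$$

**Corollary.** *Let $n\ge3$. Among networks with $n+1$ nodes, the greatest length of a shortest spanning list lies between*

* *$\frac16\,2^{n/2}$ and $8\cdot2^{n/2}$, if every link with existing capacity meets the source or the sink;*
* *$\frac19\,3^{n/2}$ and $\frac{16}3\,3^{n/2}$, if the inner pairs form a forest;*
* *$\frac19\,3^{n/2}$ and $36\cdot8^{n/2}$, with no restriction.*

*In every case, the parametric budget problem can be solved in $8^{n/2}n^{O(1)}$ arithmetic operations, whatever the real capacities and positive costs.*

The first statement is the case $e=0$ of Theorems 2 and 4. The second is the case $e=n-2$, since a forest on the $n-1$ intermediate nodes has at most $n-2$ edges. The third combines that lower bound with Theorem 3. The operation count follows from Theorems 1 and 3, using strongly polynomial algorithms for maximal flows and shortest paths [3]. ∎

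A transportation problem with positive costs falls under the first case. Its supplies and demands become existing capacities at the source and sink, priced prohibitively for enlargement, and its routes become links of capacity zero. The least cost of shipping $v$ units is then an initial portion of $\beta$, and so has $O(2^{n/2})$ pieces.
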